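\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bef}{\mathbf{f}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\PMM}{\mathrm{PMM}}
\newcommand{\OLS}{\mathrm{OLS}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rm}{R^{\mathrm{mse}}}
\DeclareMathOperator{\tr}{tr}

\title{\bfseries Learning a Non-Degenerate Design for the Polynomial Maximization Method:\\
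the Exact Asymptotic Price of a Smooth Unknown Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal design for the degree-$S$ Polynomial Maximization Method ($\PMM$) depends on a reduction field $g_S(x)$, which is set by the shape of the errors at dose $x$. Zabolotnii (2026) derived these designs for a known field and left design under an unknown field open. We determine the cost of learning the field during the experiment. The doses range over an interval, and the errors are symmetric, with unit variance and moments of all orders. The field lies near a $C^4$ reference field whose $A$- or $D$-optimal design is non-degenerate and has interior doses, at which $g_S<1$. Over all sequential designs with $N$ observations, the local asymptotic minimax loss of efficiency is $\cC/\sqrt N$, with an explicit constant $\cC>0$. A three-stage design that needs no knowledge of the field attains it. Two stages do not suffice: over a $C^\beta$ neighbourhood, $\beta\ge4$, their worst-case loss is at least of order $N^{-(2\beta-2)/(4\beta-1)}$. Under the $A$-criterion, a pooled $\PMM$ estimator on the three-stage design has relative excess mean squared error at most $(\cC+o(1))/\sqrt N$. When the reference errors have a polynomial score of degree at most $S$, no design and estimator do better in the local minimax sense. For the Beta example of the known-field theory, where the design gain is $4.7\%$, numerical evaluation gives $\cC\approx0.78$.
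\end{abstract}

\section{Introduction}
\label{sec:intro}

In a dose--response experiment the shape of the error law may change with the dose even when its variance does not. Ordinary least squares ($\OLS$) ignores the change. The Polynomial Maximization Method ($\PMM$) of Kunchenko \cite{kunchenko} uses it: for symmetric errors, a degree-$S$ fit at dose $x$ has $g_S(x)\le1$ times the asymptotic variance of the sample mean. Zabolotnii \cite{zab} showed that this \emph{reduction field} can move the optimal design. In his quadratic example the move is worth $4.7\%$ in $A$-efficiency.

That gain presupposes the field. For an estimated field, \cite[Proposition~2]{zab} shows on a finite dose grid that the efficiency tends to one if the estimate is consistent and the pilot fraction vanishes. It gives no rate and does not cover the realised mean squared error. The two-stage procedure simulated there recovers less than half of the gain, and design under an unknown field is named as the first open problem.

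This paper asks how much of the loss is unavoidable. An interior dose is placed correctly only if the \emph{slope} of the field is known there. Replicates at that dose reveal the level of the field and nothing about its slope. The experimenter must therefore spread observations around the dose, which itself costs efficiency. For smooth fields with a non-degenerate optimal design we find the exact balance between the two costs.

\paragraph{Contributions}
All results are asymptotic and hold in neighbourhoods of a field satisfying Assumption~\ref{ass:reg}.
\begin{itemize}
\item We prove that every sequential design has worst-case expected loss of efficiency at least $(\cC-o(1))/\sqrt N$, where $\cC$ is an explicit sum over the interior optimal doses (Theorem~\ref{thm:lower}(a)).
\item We construct a three-stage design that attains $\cC$ at every such field (Theorem~\ref{thm:upper}(a)).
\item We show that no two-stage design attains even the rate $N^{-1/2}$, whatever its pilot doses, pilot fraction and field estimate (Theorem~\ref{thm:two}).
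\item Under the $A$-criterion we carry the upper bound over to the realised mean squared error. The matching lower bound holds for all estimators if the reference errors have a polynomial score of degree at most $S$ (Theorems~\ref{thm:lower}(b) and~\ref{thm:upper}(b)).
\end{itemize}

\paragraph{Positioning}
We take the model, the stratum estimator and the notion of efficiency from \cite{zab}. The square-root order is familiar from bandit problems, reviewed in \S\ref{sec:bg-adaptive}. To our knowledge the exact constant for a design criterion with a nonparametric unknown field is new, as are its validity for the mean squared error and the separation between two and three stages.

\section{Background}
\label{sec:background}

\subsection{The reduction coefficient and its influence function}

Fix an odd degree $S\ge3$. For a symmetric error $e$ of unit variance, the reduction coefficient $g=g_S$ of \cite[Lemma~3]{zab} can be written as
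\begin{equation}
\label{eq:g}
\frac1g=\max_\psi\ \E\{2\psi'(e)-\psi(e)^2\},
\end{equation}
with the maximum over odd polynomials of degree at most $S$. From now on $\psi$ denotes the maximiser, which satisfies $\E\psi'=\E\psi^2=1/g$. For a law with infinite support, $g$ and $\psi$ are smooth functions of the even moments $m_r$, $r\le2S$. Given replicates $y_1,\dots,y_n$, the $\PMM_S$ location estimate is the root of $\sum_i\hat\psi(y_i-\mu)=0$ nearest to $\bar y$, with $\hat\psi$ computed from the sample central moments.

Put
\begin{equation}
\label{eq:omega}
\iota(e)=g\{\psi(e)^2-2\psi'(e)\}+1-\gamma\,(e^2-1),\qquad \omega^2=\E\,\iota(e)^2,
\end{equation}
where $\gamma$ makes $\iota$ orthogonal to $e^2$. Multiplying the law by $1+\tau v$, with $v$ bounded, even and orthogonal to $1$ and $e^2$, preserves the symmetry and the variance. Differentiating \eqref{eq:g} gives $\partial_\tau\log g=\E[\iota v]$ at $\tau=0$. Thus $\iota$ is the influence function of $\log g$. Its variance $\omega^2$ involves moments up to order $4S$.

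\subsection{Optimal design and the equivalence theorem}

Let $\bef:[0,1]\to\R^p$ be smooth with linearly independent components. We describe a field by $L(x)=\log g(x)$. The information matrix of a design $\xi$ is
\[
\bM_L(\xi)=\int\bA_L(x)\,d\xi(x),\qquad \bA_L(x)=\exp\{-L(x)\}\,\bef(x)\bef(x)^\top .
\]
The criterion is $\Psi(\bM)=\log\tr\bM^{-1}$ ($A$) or $\Psi(\bM)=-p^{-1}\log\det\bM$ ($D$). Both have a positive definite Hessian and satisfy $\tr\{\bM\nabla\Psi(\bM)\}=-1$. With $\bM_L^\ast$ the optimal information matrix, let
\[
\rho_L(\xi)=\Psi(\bM_L(\xi))-\Psi(\bM_L^\ast),\qquad \lambda_L(\xi)=1-\exp\{-\rho_L(\xi)\}.
\]
The \emph{loss} $\lambda_L$ is one minus the usual $A$- or $D$-efficiency, and equals one for a singular design.

By the equivalence theorem \cite{kw60,pukelsheim}, a non-singular design with matrix $\bM$ is optimal if and only if its sensitivity function $-\tr\{\bA_L(x)\nabla\Psi(\bM)\}$ is at most one. Write $d_L$ for this function at $\bM_L^\ast$. Then, identically,
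\begin{equation}
\label{eq:split}
\rho_L(\xi)=\int(1-d_L)\,d\xi+\mathcal{B}\big(\bM_L(\xi),\bM_L^\ast\big),
\end{equation}
where $\mathcal{B}(\bM,\bM^\ast)=\Psi(\bM)-\Psi(\bM^\ast)-\tr\{(\bM-\bM^\ast)\nabla\Psi(\bM^\ast)\}$. Both terms are non-negative.

\subsection{The adaptive-design line}
\label{sec:bg-adaptive}

Two-stage designs for parametric nonlinear models are analysed by Dette, Bornkamp and Bretz \cite{dette}. For unknown variances on a finite set of design points, regret rates are due to Antos, Grover and Szepesv\'ari \cite{antos} and, for $A$-optimal regression designs, to Fontaine et al.\ \cite{fontaine}. The latter is the closest design problem to ours, but it has no dose to locate. Li and Simchi-Levi \cite{li} bound the rate at which sequential treatment allocation can approach its efficiency benchmark.

Locating an optimum by noisy finite differences goes back to Kiefer and Wolfowitz \cite{kw52}. Belitser, Ghosal and van Zanten \cite{belitser} showed that a global stage followed by a local one locates a regression maximum at the optimal rate, and our first two stages follow that pattern. Cumulative regret of order $\sqrt N$ is known for smooth concave bandits \cite{cope,shamir} and for dynamic pricing, where Keskin and Zeevi \cite{keskin} derived it from the van Trees inequality \cite{gill}. The preprint \cite{sharp} uses that inequality to obtain sharp regret constants in a Gaussian observation model.

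A design criterion is not a sum of per-observation costs, because of the second term of \eqref{eq:split}. Moreover, the ordinary van Trees inequality would count the random error of the final dose as exploration, and so lose a constant factor. We differentiate the posterior density in a direction that depends on the realised design. Tightening the van Trees bound through the posterior is an idea found in \cite{bacharach}.

\section{The price of an unknown field}
\label{sec:lower}

An \emph{error field} $P=(P_x)_{x\in[0,1]}$ is a family of symmetric laws of unit variance. A \emph{sequential design} chooses each dose $x_i$ from the past data, possibly at random, and observes $y_i=\bef(x_i)^\top\btheta+e_i$. Given the past and $x_i$, the error $e_i$ has law $P_{x_i}$. The sample size $N$ is known in advance, and $\xi_N$ is the empirical measure of the doses. With $L$ the field of $P$, the risks of a design and, under the $A$-criterion, of an estimator are
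\[
R_N(\btheta,P)=\E\,\lambda_L(\xi_N),\qquad
\Rm_N(\btheta,P)=\frac{N\,\E|\hat\btheta-\btheta|^2}{\tr(\bM_L^\ast)^{-1}}-1 .
\]

\begin{assumption}[Regular field]
\label{ass:reg}
The reference field $P^0$, with $L^0=\log g^0$ and $d^0=d_{L^0}$, satisfies the following.
\begin{enumerate}
\item[(i)] The laws $P_x^0$ have infinite support and are weakly continuous in $x$. Each moment $m^0_r(x)$ is bounded in $x$, and $L^0\in C^4[0,1]$.
\item[(ii)] The set $\{d^0=1\}$ consists of finitely many doses $t_1,\dots,t_K$. The matrices $\bef(t_k)\bef(t_k)^\top$ are linearly independent, and the optimal weights $w_k$ are positive. At an endpoint $(d^0)'(t_k)\ne0$, and at an interior dose $\kappa_k:=-(d^0)''(t_k)>0$.
\item[(iii)] The set $\cI$ of indices of interior doses is non-empty, and $g^0(t_k)<1$ for $k\in\cI$.
\end{enumerate}
\end{assumption}

Let $\omega_k$ be the value of \eqref{eq:omega} at $P^0_{t_k}$. For $k\in\cI$ the polynomial $\psi$ is nonlinear by (iii), so $\omega_k>0$.

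Fix an integer $\beta\ge4$ and constants $B_r\ge2\sup_xm_r^0(x)$. The neighbourhood $\cN_\delta$ consists of the error fields with $\|L-L^0\|_{C^\beta}\le\delta$ whose even moments satisfy, at every dose, $m_r(x)\le B_r$ for all $r$ and $|m_r(x)-m_r^0(x)|\le\delta$ for $r\le4S$.

Parametrise the $K$-point designs near the optimal one by a vector $z$ of $K-1$ weights and the interior doses, keeping any endpoint doses fixed. Let $\Phi_L(z)$ be the criterion value. Write $H$ for the Hessian of $\Phi_{L^0}$ at the optimum $z^0$. For weight changes $\alpha_k$ with sum zero and dose changes $\tau_k$, its quadratic form is
\begin{equation}
\label{eq:H}
H(\alpha,\tau)=\sum_{k\in\cI}w_k\kappa_k\tau_k^2
+\Big\|\sum_k\alpha_k\bA_{L^0}(t_k)+\sum_{k\in\cI}w_k\tau_k\bA_{L^0}'(t_k)\Big\|_\ast^2 ,
\end{equation}
where $\|\cdot\|_\ast$ is the norm defined by $\nabla^2\Psi(\bM^\ast_{L^0})$. By (ii), $H$ is positive definite.

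\begin{definition}[Learning constant]
\label{def:C}
Let $\Gamma$ be the dose block of $H^{-1}$, so that $\|\tau\|_\Gamma^2:=\tau^\top\Gamma^{-1}\tau=\min_\alpha H(\alpha,\tau)$. The \emph{learning constant} of $P^0$ is
\begin{equation}
\label{eq:C}
\cC=\sum_{k\in\cI}w_k\,\omega_k\sqrt{\kappa_k\,\Gamma_{kk}} .
\end{equation}
\end{definition}

Here $\omega_k$ measures how hard the field is to estimate, $\kappa_k$ is the cost of spreading the observations, and $\Gamma$ converts an error in the slope into an error in the dose. By \eqref{eq:H}, $0<\cC\le\sum_{k\in\cI}\omega_k\sqrt{w_k}$.

The gradient $\nabla\Phi_L(z)$ is a smooth function of $z$, of the levels of $L$ at the doses, and of the slopes of $L$ at the interior doses. Direct differentiation gives the following rule.
\begin{equation}
\label{eq:rule}
\parbox{0.82\textwidth}{At an optimal design, raising the slope at the $k$-th dose by $s$ adds $s$ times the weight of that dose to the $k$-th dose coordinate of the gradient, and leaves the other coordinates unchanged.}
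\end{equation}

The next two lemmas are proved in Appendix~\ref{app:lemmas}. The letters $c$ and $C$ denote positive constants independent of $N$ and of the design.

\begin{lemma}[Local geometry]
\label{lem:geom}
Let Assumption~\ref{ass:reg} hold.
\begin{enumerate}
\item[(a)] For $L$ in a $C^2$-neighbourhood of $L^0$, the optimal design is unique and satisfies Assumption~\ref{ass:reg}(ii). It is the critical point $z(L)$ of $\Phi_L$ in a fixed ball about $z^0$, on which $\nabla^2\Phi_L$ is uniformly positive definite, and $|z(L_1)-z(L_2)|\le C\|L_1-L_2\|_{C^1}$. Put $\Delta_L(x)=\min_k|x-t_k(L)|^{j_k}$, with $j_k=2$ for $k\in\cI$ and $j_k=1$ otherwise. Then, for every $\xi$,
\begin{equation}
\label{eq:growth}
\int\Delta_L\,d\xi+\|\bM_L(\xi)-\bM_L^\ast\|^2\le C\lambda_L(\xi).
\end{equation}
\item[(b)] For every $\epsilon>0$ there are $\eta,\lambda_0>0$ and a smaller $C^2$-neighbourhood on which the following holds. Let $U_k=\{|x-t_k|\le\eta\}$; these sets are disjoint. Let $\bar t_k$ be the mean of $\xi$ on $U_k$, with $\bar t_k=t_k$ if $\xi(U_k)=0$. If $\lambda_L(\xi)\le\lambda_0$, then $\xi(U_k)\ge w_k/2$ and
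\[
\lambda_L(\xi)\ge\frac{1-\epsilon}{2}\Big\{\sum_{k\in\cI}\kappa_k\int_{U_k}(x-\bar t_k)^2d\xi+\|\bar t-t(L)\|_\Gamma^2\Big\},
\]
where $\bar t$ and $t(L)$ are the vectors indexed by $\cI$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Least favourable laws]
\label{lem:family}
Let Assumption~\ref{ass:reg} hold, $k\in\cI$ and $\epsilon>0$. For $x$ near $t_k$ and $\ell$ near zero there are symmetric laws of unit variance, with density $q_x(e;\ell)=1+\tau_x(\ell)v_x(e)$ relative to $P_x^0$, at which $\log g=L^0(x)+\ell$. Here $\tau_x(0)=0$, and $\tau_x$, $v_x$ and their first two derivatives are uniformly bounded. The Fisher information for $\ell$ is at most $(1+\epsilon)/\omega_k^2$.
\end{lemma}

\begin{theorem}[Lower bound for all sequential designs]
\label{thm:lower}
Let Assumption~\ref{ass:reg} hold and let $\delta>0$.
\begin{enumerate}
\item[(a)] For every $\btheta$ and every sequence of sequential designs, which may depend on $\btheta$ and $P^0$,
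\[
\liminf_{N\to\infty}\ \sqrt N\sup_{P\in\cN_\delta}R_N(\btheta,P)\ge\cC .
\]
\item[(b)] Take the $A$-criterion. Suppose that each $P_x^0$ has a density $\exp\{-W_x(e)\}$ on $\R$, with $W_x$ an even polynomial of degree at most $S+1$. Then, for every sequence of sequential designs and estimators,
\[
\liminf_{N\to\infty}\ \sqrt N\sup_{\btheta\in[-1,1]^p,\ P\in\cN_\delta}\Rm_N(\btheta,P)\ge\cC .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (a) here and (b) in Appendix~\ref{app:mse}. We may take $\btheta=0$.

\emph{Step 1 (a prior on the field).} Fix a small $\epsilon>0$ and take $\eta,\lambda_0$ from Lemma~\ref{lem:geom}(b). Choose $b<\min(\eta,\epsilon)$ so that $b^2\sum_{k\in\cI}\kappa_k\le\lambda_0$ and Lemma~\ref{lem:family} applies for $|x-t_k|\le b$. Let $\chi_k$ be smooth with values in $[0,1]$, equal to one for $|x-t_k|\le b/2$ and to zero for $|x-t_k|\ge b$. For $\vartheta=(r_k,s_k)_{k\in\cI}$, Lemma~\ref{lem:family} gives an error field with
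\[
L_\vartheta=L^0+\ell_\vartheta,\qquad \ell_\vartheta(x)=\sum_{k\in\cI}\chi_k(x)\{r_k+s_k(x-t_k)\}.
\]
Let the variables $N^{1/3}r_k$ and $N^{1/5}s_k$ be independent, with density proportional to $(1-v^2)^4$ on $[-1,1]$. For large $N$ all these fields lie in $\cN_\delta$. Below, $\E$ includes this prior $\pi$. Write $\lambda=\lambda_{L_\vartheta}(\xi_N)$, $\bar R=\E\lambda$ and $t(\vartheta)=t(L_\vartheta)$. We show that
\begin{equation}
\label{eq:bayes}
\liminf_N\sqrt N\,\bar R\ge\{1-O(\epsilon)\}\,\cC .
\end{equation}
Passing to a subsequence, we may assume that $\bar R=O(N^{-1/2})$.

\emph{Step 2 (spread and misplacement).} Define the statistics
\[
c_k=\frac{\int x\,\chi_k^2\,d\xi_N}{\int\chi_k^2\,d\xi_N},\qquad
V_k=\int(x-c_k)^2\chi_k^2\,d\xi_N,
\]
with $c_k=t_k$ if the denominator vanishes. Since $c_k$ minimises the last integral, $V_k$ is at most $b^2$ and at most $\int_{U_k}(x-\bar t_k)^2d\xi_N$. Let $\hat t$ be the $\|\cdot\|_\Gamma$-projection of $\bar t$ on the convex hull of the possible values of $t(\vartheta)$, a set of diameter $O(N^{-1/5})$. For large $N$ and every outcome,
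\begin{equation}
\label{eq:pointwise}
\lambda\ge\frac{1-\epsilon}2\Big\{\sum_{k\in\cI}\kappa_kV_k+\|\hat t-t(\vartheta)\|_\Gamma^2\Big\}.
\end{equation}
Indeed, this follows from Lemma~\ref{lem:geom}(b) if $\lambda\le\lambda_0$, and the right side never exceeds $\lambda_0$. We also have
\begin{equation}
\label{eq:centre}
\int(x-t_k)^2\chi_k^2\,d\xi_N+(c_k-t_k)^2\le C(\lambda+N^{-2/5}).
\end{equation}
The first term is bounded by \eqref{eq:growth}. If $\lambda$ is below a constant depending on $b$, then $\int\chi_k^2d\xi_N\ge w_k/4$ by Lemma~\ref{lem:geom}, and Jensen's inequality bounds the second term by $4/w_k$ times the first. Otherwise we use $|c_k-t_k|\le b$. In particular, the second and fourth moments of $c_k-t_k$ are $O(N^{-2/5})$.

\emph{Step 3 (turning the field about the realised centre).} Put
\[
\Lambda(\vartheta)=-\log\pi(\vartheta)-\sum_{i=1}^N\log q_{x_i}\big(e_i;\ell_\vartheta(x_i)\big),
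\]
with $q=1$ at unperturbed doses. The rules that choose the doses do not involve $\vartheta$, so the posterior density is proportional to $\exp(-\Lambda)$. With the data held fixed, define
\[
X_k=\frac{\partial}{\partial s_k}-(c_k-t_k)\frac{\partial}{\partial r_k},\qquad T_k=X_k\Lambda .
\]
Given the data, $X_k$ has constant coefficients, and $X_k\ell_\vartheta(x)=\chi_k(x)(x-c_k)$. Integrate by parts under the posterior and then average over the data. No boundary terms arise, because $\pi$ vanishes to fourth order at the boundary. We obtain
\begin{equation}
\label{eq:parts}
\E\big[\{t(\vartheta)-\hat t\}\,T_k\big]=\E\big[X_kt(\vartheta)\big],\qquad
\E[T_jT_k]=\E[X_jX_k\Lambda].
\end{equation}
For $j\ne k$ the last quantity is zero, because the cut-offs have disjoint supports and the prior is a product.

For $j=k$, let $h_i=-\partial_\ell^2\log q_{x_i}(e_i;\ell)$ at $\ell=\ell_\vartheta(x_i)$. Then
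\[
X_k^2\Lambda=\sum_i\chi_k(x_i)^2(x_i-c_k)^2h_i-\partial_{s_k}^2\log\pi-(c_k-t_k)^2\,\partial_{r_k}^2\log\pi .
\]
The two second derivatives of $\log\pi$ have $L^2$ norms $O(N^{2/5})$ and $O(N^{2/3})$. By Step 2 and the Cauchy--Schwarz inequality, the prior terms have expectation $O(N^{2/5}+N^{2/3-1/5})=o(\sqrt N)$.

The $h_i$ are bounded. Their conditional means $\bar h_i$, given $\vartheta$, the past and $x_i$, are Fisher informations, so $\bar h_i\le(1+\epsilon)/\omega_k^2$ on the support of $\chi_k$. Expand $\sum_i\chi_k(x_i)^2(x_i-c_k)^2(h_i-\bar h_i)$ in powers of $c_k-t_k$. Its three coefficients are martingale sums with mean zero and $L^2$ norm $O(\sqrt N)$. Its expectation is therefore $O(N^{1/2-1/5})$. Altogether,
\begin{equation}
\label{eq:J}
J_k:=\E T_k^2\le(1+\epsilon)\,\omega_k^{-2}N\,\E V_k+o(\sqrt N).
\end{equation}

\emph{Step 4 (the balance).} By the implicit function theorem, $t(\vartheta)$ is continuously differentiable. Its derivatives at zero do not depend on $b$, and \eqref{eq:rule} shows that $\partial t/\partial s_k$ at zero is $-w_k$ times the $k$-th column of $\Gamma$. Since $|c_k-t_k|\le\epsilon$, the vector $X_kt(\vartheta)$ differs from this derivative by $O(\epsilon)+o(1)$. Bessel's inequality for the orthogonal variables $T_k$, together with \eqref{eq:parts}, gives for large $N$
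\[
\E\|\hat t-t(\vartheta)\|_\Gamma^2\ge\{1-O(\epsilon)\}\sum_{k\in\cI}\frac{w_k^2\Gamma_{kk}}{J_k}.
\]
Inserting this and \eqref{eq:J} in \eqref{eq:pointwise},
\[
\bar R\ge\frac{1-O(\epsilon)}2\sum_{k\in\cI}\Big(\frac{\kappa_k\omega_k^2J_k}{N}+\frac{w_k^2\Gamma_{kk}}{J_k}\Big)-o(N^{-1/2}).
\]
The inequality of arithmetic and geometric means yields \eqref{eq:bayes}. Finally let $\epsilon\to0$.
\end{proof}

\begin{remark}[Smoothness does not remove the price]
The proof uses infinitely differentiable perturbations of $L^0$, with two unknown parameters per interior dose. The bound therefore holds for an experimenter who knows everything except these local levels and slopes.
\end{remark}

\section{How many stages are needed? A stage dichotomy}
\label{sec:upper}

We first specify what is computed from $n$ replicates at one dose. Let $\hat J$, $\hat\gamma$ and $\hat\omega^2$ be the maximum in \eqref{eq:g} and the two quantities in \eqref{eq:omega}, evaluated at the even sample central moments. Put
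\[
\hat L=-\log\hat J-\hat\gamma\,(\hat m_2-1),
\]
truncated to $[-n,n]$. Undefined values of $\hat L$ and $\hat\omega^2$ are set to zero. Let $\hat\mu$ be the $\PMM_S$ location estimate, replaced by $\bar y$ if it is not uniquely defined or is farther than one from $\bar y$. We call a probability \emph{negligible} if it decays faster than every power of the sample size.

\begin{lemma}[Stratum statistics]
\label{lem:stratum}
Let Assumption~\ref{ass:reg} hold and let $\delta$ be small. Uniformly over $P\in\cN_\delta$ and over the dose $x$, with $\mu$ the mean response,
\[
\E\hat L=L(x)+O(n^{-1}),\quad n\Var\,\hat L=\omega(x)^2+O(n^{-1}),\quad
\E\hat\mu=\mu,\quad n\Var\,\hat\mu=g(x)+O(n^{-1}).
\]
For each $\epsilon>0$, the errors of $\hat L$ and $\hat\omega^2$ exceed $n^{-1/2+\epsilon}$ with negligible probability.
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}.

\begin{definition}[Three-stage design]
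\label{def:three}
\leavevmode
\begin{enumerate}
\item \emph{Survey.} Take $\lceil N^{4/9}/\log N\rceil$ observations at each node of the uniform grid of mesh $h=1/\lceil N^{1/18}\rceil$. Interpolate the values $\hat L$ by a cubic on every four consecutive nodes, and blend these cubics by a smooth partition of unity at scale $h$. Call the result $\tilde L$. Compute its optimal design $\tilde z$, with doses $\tilde t_k$, and $\tilde H=\nabla^2\Phi_{\tilde L}(\tilde z)$. Using $\hat\omega^2$ at the nearest node, form the plug-in estimates $\tilde\nu_k$ of
\[
\nu_k=w_k\,\omega_k\sqrt{\Gamma_{kk}/\kappa_k}.
\]
\item \emph{Probe.} Put $u=N^{-1/7}$. For each interior dose take $\lceil\tilde\nu_k\sqrt N/(2u^2)\rceil$ observations at each of $\tilde t_k\pm u$. Estimate the level and the slope of $L$ at $\tilde t_k$ by the average and the difference quotient of the two values $\hat L$. At each endpoint dose estimate the level from $\lceil\sqrt N/u^2\rceil$ observations.
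\item \emph{Commit.} Let $\hat G$ be the gradient $\nabla\Phi_L(\tilde z)$ evaluated at these levels and slopes. Let $\hat z=\tilde z-\tilde H^{-1}\hat G$, with weights $\hat w_k$ and doses $\hat t_k$. Place the remaining observations at the $\hat t_k$. Choose their numbers so that, up to rounding, the $k$-th group of doses has the share $\hat w_k$ of stages 2 and 3 together.
\end{enumerate}
If a step is undefined or infeasible, put all remaining observations at dose zero.
\end{definition}

The design uses only $N$, $S$, $\bef$ and the criterion.

\begin{theorem}[Three stages attain the constant]
\label{thm:upper}
Let $P^0$ be any field satisfying Assumption~\ref{ass:reg}, and use the design of Definition~\ref{def:three}.
\begin{enumerate}
\item[(a)] We have
\[
\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \sup_{\btheta\in\R^p,\ P\in\cN_\delta}\big|\sqrt N\,R_N(\btheta,P)-\cC\big|=0 .
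\]
\item[(b)] Under the $A$-criterion, the pooled $\PMM_S$ estimator of Appendix~\ref{app:mse}, which also uses no knowledge of the field, satisfies
\[
\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \sup_{\btheta\in\R^p,\ P\in\cN_\delta}\sqrt N\,\Rm_N(\btheta,P)\le\cC .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is proved in Appendix~\ref{app:mse}. For (a), it suffices to treat an arbitrary sequence of fields in $\cN_{\delta_N}$ with $\delta_N\to0$. The design depends on central moments only, so $\btheta$ plays no part.

\emph{Stage 1.} Let $\Omega_1$ be the event that all errors of $\hat L$ and $\hat\omega^2$ on the grid are at most $N^{-0.22}$. As $0.22<2/9$, its complement has negligible probability. On $\Omega_1$, Taylor's formula gives $\|\tilde L-L\|_{C^j}\le Ch^{-j}(h^4+N^{-0.22})$ for $j\le2$. Together with Lemma~\ref{lem:geom}(a), this yields
\begin{equation}
\label{eq:stage1}
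\|\tilde L-L\|_{C^1}+|\tilde z-z(L)|=O(N^{-0.16}),\qquad \|\tilde L-L\|_{C^2}=O(N^{-0.1}),\qquad \tilde\nu_k=\nu_k+o(1).
\end{equation}

\emph{Stage 2.} On $\Omega_1$ the strata have sizes of order $N^{11/14}$. Let $\Omega_2\subset\Omega_1$ be the event that their estimates $\hat L$ have errors at most $N^{-0.39}$. As $0.39<11/28$, its complement also has negligible probability. On $\Omega_2$ the level errors are $O(u^2)=o(N^{-1/4})$ and the slope errors are $O(N^{-0.24})$. By Lemma~\ref{lem:stratum}, the slope errors equal $\zeta_k+O(u^2)$, where, given stage 1, the $\zeta_k$ are independent and centred with
\begin{equation}
\label{eq:zeta}
\Var\,\zeta_k=\{1+o(1)\}\,\frac{\omega_k^2}{\nu_k\sqrt N}.
\end{equation}
By \eqref{eq:stage1}, $\nabla\Phi_L(\tilde z)=\tilde H\{\tilde z-z(L)\}+O(N^{-0.26})$. Rule \eqref{eq:rule} therefore gives, on $\Omega_2$,
\begin{equation}
\label{eq:newton}
\hat z-z(L)=-\{H^{-1}+o(1)\}\begin{pmatrix}0\\(w_k\zeta_k)_{k\in\cI}\end{pmatrix}+o(N^{-1/4}).
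\end{equation}
For large $N$ every step of the design is feasible on $\Omega_2$.

\emph{The loss.} We evaluate \eqref{eq:split} on $\Omega_2$. Near an interior dose, $1-d_L(x)=\tfrac12\{\kappa_k+o(1)\}\{x-t_k(L)\}^2$, and $1-d_L$ vanishes at the endpoint doses. Stage 1 is a fraction $O(N^{-1/2}/\log N)$ of the sample, so it adds $o(N^{-1/2})$ to the integral. Since $\tilde t_k-t_k(L)=o(u)$, stages 2 and 3 add, up to factors $1+o(1)$,
\[
\frac1{2\sqrt N}\sum_{k\in\cI}\kappa_k\nu_k
\qquad\text{and}\qquad
\frac12\sum_{k\in\cI}w_k\kappa_k\{\hat t_k-t_k(L)\}^2 .
\]
Stage 2 is a fraction $O(N^{-3/14})$ of the sample and lies within $O(u)$ of the final doses. Hence $\bM_L(\xi_N)$ differs from the matrix of the design $\hat z$ by $O(N^{-5/14})=o(N^{-1/4})$. Expanding $\mathcal B$ to second order and using \eqref{eq:H} and \eqref{eq:newton}, we obtain
\begin{equation}
\label{eq:rho}
\rho_L(\xi_N)=\frac1{2\sqrt N}\sum_{k\in\cI}\kappa_k\nu_k+\frac12\sum_{j,k\in\cI}w_jw_k\Gamma_{jk}\zeta_j\zeta_k+o\big(N^{-1/2}+|\zeta|^2\big),
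\end{equation}
uniformly on $\Omega_2$. There $\lambda_L=\{1+o(1)\}\rho_L$, and elsewhere $\lambda_L\le1$. The $\zeta_k$ are bounded by a power of $N$, so restricting to $\Omega_2$ changes their second moments negligibly. By \eqref{eq:zeta},
\[
\sqrt N\,R_N\to\frac12\sum_{k\in\cI}\Big(\kappa_k\nu_k+\frac{w_k^2\Gamma_{kk}\omega_k^2}{\nu_k}\Big)=\cC .\qedhere
\]
\end{proof}

A design is \emph{two-stage} if it chooses the number and the doses of its pilot observations before seeing any response, and then chooses all remaining doses at once. Both choices may be randomised. The procedure simulated in \cite{zab} is of this kind.

\begin{theorem}[Two stages miss the rate]
\label{thm:two}
Let Assumption~\ref{ass:reg} hold. For every integer $\beta\ge4$, every $\delta>0$, every $\btheta$ and every sequence of two-stage designs,
\[
\liminf_{N\to\infty}\ N^{(2\beta-2)/(4\beta-1)}\sup_{P\in\cN_\delta}R_N(\btheta,P)>0 .
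\]
The exponent is smaller than $1/2$ for every $\beta$, and equals $2/5$ for $\beta=4$.
\end{theorem}

\begin{proof}
Let $R$ denote the supremum. By Theorem~\ref{thm:lower}, $NR\to\infty$. Fix $k\in\cI$ and a cut-off $\chi_k$ as in the proof of that theorem. All fields below are realised through Lemma~\ref{lem:family}.

\emph{The pilot is thin somewhere.} For a small fixed $s_0$, the fields $L_s=L^0+s(x-t_k)\chi_k$ with $|s|\le s_0$ lie in $\cN_{\delta/2}$. The derivative of $t_k(L_s)$ at zero is $-w_k\Gamma_{kk}\ne0$. Hence $t_k(L_s)$ sweeps an interval $I$ of positive length with endpoints $t_k(L_{\pm s_0})$. On $I$ we have $\Delta_{L_{s_0}}+\Delta_{L_{-s_0}}\ge c$. The law of the pilot doses does not depend on the field. Applying \eqref{eq:growth} under these two fields, we see that the expected number of pilot doses in $I$ is at most $CNR$. For small $h$, some subinterval of $I$ of length $2h$ therefore has expected pilot count at most $CNRh$. Its centre is $t_k(L_s)$ for some $s$.

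\emph{Two fields that the pilot cannot separate.} Let $\varphi$ be smooth and supported in $[-1,1]$, with $\varphi(0)=0$ and $\varphi'(0)=1$. For a small fixed $c_0>0$, the fields
\[
L^\pm(x)=L_s(x)\pm c_0h^\beta\varphi\big(\{x-t_k(L_s)\}/h\big)
\]
lie in $\cN_\delta$. One observation in the subinterval has Kullback--Leibler divergence $O(h^{2\beta})$ between them, and an observation elsewhere has none. The divergence of the pilot is thus at most $CNRh^{2\beta+1}$. Take $h=c_1(NR)^{-1/(2\beta+1)}$ with $c_1$ small. The pilot data and the randomisation determine $\xi_N$. By Pinsker's inequality, its two laws are then within $1/2$ in total variation.

\emph{No design suits both.} By \eqref{eq:rule}, the gradient of $\Phi_{L^\pm}$ at $z(L_s)$ has a single non-zero coordinate, that of the $k$-th dose, and it equals $\pm c_0w_k(L_s)h^{\beta-1}$. The Hessians are bounded and uniformly positive definite. Hence $t_k(L^+)$ and $t_k(L^-)$ lie on opposite sides of $t_k(L_s)$, each at distance at least $ch^{\beta-1}$ from it. Lemma~\ref{lem:geom}(b) now gives $\lambda_{L^+}(\xi)+\lambda_{L^-}(\xi)\ge ch^{2\beta-2}$ for every $\xi$. Consequently
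\[
R\ge ch^{2\beta-2}\ge c'(NR)^{-(2\beta-2)/(2\beta+1)},
\]
and solving for $R$ proves the claim.
\end{proof}

\begin{remark}[The exponent $2/5$]
For $\beta=4$ and small $\delta$ the exponent is the correct one. Run the survey with mesh $h\asymp N^{-1/15}$ and about $h^{-8}$ observations per node, and put the rest of the sample on $\tilde z$. The pilot fraction is $O(N^{-2/5})$. The argument for \eqref{eq:stage1} gives $|\tilde z-z(L)|^2=O(N^{-2/5+\epsilon})$ outside an event of negligible probability. By \eqref{eq:split}, the risk is $O(N^{-2/5+\epsilon})$ for every $\epsilon>0$.
\end{remark}

\section{Worked examples}
\label{sec:examples}

Throughout this section $\bef(x)=(1,x,x^2)^\top$.

\subsection{A constant field}

Let all doses have the same symmetric law, with infinite support, all moments and $g<1$. Then $1-d^0$ is a quartic that is non-negative on $[0,1]$ and has at least three zeros there. It must be a positive multiple of $x(1-x)(x-t)^2$ with $0<t<1$, so Assumption~\ref{ass:reg} holds under both criteria. For the $D$-criterion, $1-d^0=24x(1-x)(x-\tfrac12)^2$, and the criterion depends on the interior dose through $-\tfrac23\log\{t(1-t)\}$. Hence $w=1/3$, $\kappa=12$, $\Gamma=3/16$ and
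\[
\cC=\omega/2 .
\]
A constant field leaves the $\OLS$ design optimal \cite[Theorem~2]{zab}. The local minimax price of not knowing that the field is constant is nevertheless positive. The unit-variance law with density proportional to $\exp(-ce^4)$ satisfies, in addition, the hypothesis of Theorem~\ref{thm:lower}(b).

\subsection{The Beta field}

This subsection is a numerical evaluation of \eqref{eq:C} and is not used in any proof. The \textsc{kurt} regime of \cite{zab} has $S=3$ and standardised $\mathrm{Beta}(a,a)$ errors with $a=8-7x$. Its field is
\[
g(x)=1-\frac{6(v+2)}{v(v^2-7v+22)},\qquad v=19-14x .
\]
On the support $\{0,t,1\}$ with optimal weights,
\[
\sqrt{\tr\bM^{-1}}=\frac{\sqrt{2(1+t+t^2)\,g(0)}}{t}+\frac{\sqrt{2g(t)}}{t(1-t)}+\frac{\sqrt{(1+t^2)\,g(1)}}{1-t}.
\]
The minimum is at $t\approx0.542$, and this design satisfies Assumption~\ref{ass:reg} numerically. At the interior dose, $w\approx0.528$, $\kappa\approx26.1$, $\Gamma^{-1}\approx14.3$ and $\omega\approx1.10$, so $\cC\approx0.78$.

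The leading term $\cC/\sqrt N$ is $3.2\%$ at $N=600$ and $1.6\%$ at $N=2400$, the ends of the range of the two-stage study in \cite{zab}. It is thus a substantial part of the $4.7\%$ available with a known field. These percentages are values of an asymptotic term, not finite-sample bounds.

\section{Discussion and limitations}
\label{sec:discussion}

\paragraph{The bound is local minimax}
A design that guesses the field correctly loses nothing at that field. Theorem~\ref{thm:lower} shows that every design must pay at nearby fields. Theorem~\ref{thm:upper} shows that one design pays no more than that price near every regular field.

\paragraph{The mean squared error}
Theorem~\ref{thm:lower}(b) assumes a polynomial score so that $\PMM_S$ is efficient at the reference field. For other laws, estimators outside the degree-$S$ class can improve on the $\PMM_S$ benchmark already at first order. For the Beta field we therefore claim the exact constant for the design efficiency, and only the upper bound for the mean squared error.

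\paragraph{What is not covered}
We assume exact symmetry, a known common variance, moments of all orders and a continuum of doses. Degenerate optimal designs, fields rougher than $C^4$ and fixed finite grids are outside the theorems. The exponents in Definition~\ref{def:three} were chosen for the proof. The remainder terms decay slowly, and we have not simulated the procedure.

\section{Conclusion}
\label{sec:conclusion}

Near a regular field, learning the $\PMM$-optimal design costs $\cC/\sqrt N$ in efficiency, and the whole leading cost comes from the slopes of the field at the interior doses. No tuning of a single pilot reaches this rate. One further stage, which brackets each provisional interior dose, attains the best constant available to any sequential design. The natural next questions concern degenerate sensitivity functions and finite-sample bounds.

\appendix

\section{Proofs of the lemmas}
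\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
(a) If $L$ is close to $L^0$ in $C^2$, then $\Phi_L$ is close to $\Phi_{L^0}$ in $C^2$ near $z^0$. It is therefore uniformly strongly convex on a small fixed ball, and has exactly one critical point $z(L)$ there. The Lipschitz bound follows from $|\nabla\Phi_{L_1}-\nabla\Phi_{L_2}|\le C\|L_1-L_2\|_{C^1}$.

By stationarity, the sensitivity function of $z(L)$ has equal values at its $K$ doses and zero derivative at the interior ones. The common value is one, because the function integrates to one under the design. The function is also $C^2$-close to $d^0$. Assumption~\ref{ass:reg}(ii) then shows that it is at most $1-c\Delta_L$ on $[0,1]$. Hence $z(L)$ is optimal and non-degenerate.

Convexity and the positive definite Hessian give $\mathcal B(\bM,\bM_L^\ast)\ge c\min(\|\bM-\bM_L^\ast\|^2,1)$. The left side of \eqref{eq:growth} is bounded, and $\lambda_L\ge\frac12\min(\rho_L,1)$. So \eqref{eq:growth} follows from \eqref{eq:split}. Uniqueness follows from \eqref{eq:growth} and the linear independence of the $\bA_L(t_k(L))$.

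(b) Write $\rho=\rho_L(\xi)$, $\alpha_k=\xi(U_k)-w_k(L)$ and $\tau_k=\bar t_k-t_k(L)$. Given $\epsilon'>0$, take $\eta$ and the neighbourhood so small that the $U_k$ are disjoint, $|t_k(L)-t_k|\le\eta/2$, and $1-d_L(x)\ge\frac12(1-\epsilon')\kappa_k\{x-t_k(L)\}^2$ on each interior $U_k$. Then
\begin{equation}
\label{eq:slack}
\int(1-d_L)\,d\xi\ge\frac{1-\epsilon'}2\sum_{k\in\cI}\kappa_k\Big\{\int_{U_k}(x-\bar t_k)^2d\xi+\xi(U_k)\tau_k^2\Big\}.
\end{equation}
With $\eta$ fixed, \eqref{eq:growth} shows that the mass outside the $U_k$ is $O(\rho)$. Taylor's formula and \eqref{eq:growth} give
\[
\bM_L(\xi)-\bM_L^\ast=\sum_k\alpha_k\bA_L(t_k(L))+\sum_{k\in\cI}\xi(U_k)\tau_k\bA_L'(t_k(L))+O(\rho).
\]
The left side and the second sum are $O(\sqrt\rho)$. Linear independence gives $\alpha=O(\sqrt\rho)$. For small $\rho$ it follows that $\xi(U_k)\ge w_k/2$ and $\tau=O(\sqrt\rho)$.

Change one $\alpha_k$ by $O(\rho)$ so that $\sum_k\alpha_k=0$. Expand $\mathcal B$ to second order and add \eqref{eq:slack}. The coefficients of the resulting quadratic form converge to those of \eqref{eq:H} as $L\to L^0$, and $H$ is positive definite. On a smaller neighbourhood we thus get
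\[
\rho\ge\frac{1-2\epsilon'}2\Big\{\sum_{k\in\cI}\kappa_k\int_{U_k}(x-\bar t_k)^2d\xi+H(\alpha,\tau)\Big\}-O(\rho^{3/2}).
\]
Now use $H(\alpha,\tau)\ge\|\tau\|_\Gamma^2$ and $\lambda_L(\xi)=\rho+O(\rho^2)$, and take $\epsilon'$ and then $\lambda_0$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Even smooth functions of compact support are dense in the even part of $L^2(P^0_{t_k})$. Choose two of them, $v_1$ and $v_2$, whose matrix of inner products with $1$ and $e^2$ is invertible. Then choose a third, $v_0$, close to $\iota/\omega_k^2$, with $\iota$ taken at $P^0_{t_k}$. Put $v_x=v_0-a_1(x)v_1-a_2(x)v_2$, where the coefficients make $v_x$ orthogonal to $1$ and $e^2$ under $P_x^0$. They are continuous near $t_k$. They are small at $t_k$, because $\iota$ is orthogonal to $1$ and $e^2$.

For small $\tau$, $(1+\tau v_x)P_x^0$ is a symmetric law of unit variance. Its moments are affine in $\tau$ and continuous in $x$. Hence its $\log g$ is smooth in $\tau$, with derivatives continuous in $(x,\tau)$. At $(t_k,0)$ the first derivative is $\E[\iota v_{t_k}]$, which is close to one. Let $\tau_x(\ell)$ be the local inverse of $\tau\mapsto\log g-L^0(x)$. The information for $\ell$ is
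\[
\tau_x'(\ell)^2\int\frac{v_x^2}{1+\tau_x(\ell)v_x}\,dP_x^0 .
\]
It is continuous in $(x,\ell)$. At $(t_k,0)$ it tends to $1/\omega_k^2$ as $v_0\to\iota/\omega_k^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stratum}]
Take $\mu=0$. Let $Y$ be the vector of raw sample moments of orders up to $4S$, minus its mean. Rosenthal's inequality gives $\E|Y|^r=O(n^{-r/2})$ for every $r\ge2$, and the mixed third moments of $Y$ are $O(n^{-2})$.

For small $\delta$ there is a fixed ball about $Y=0$ on which $\hat L$, $\hat\omega^2$ and $\hat\mu$ are smooth functions of $Y$, with uniformly bounded derivatives. For $\hat\mu$ this follows from the implicit function theorem, since the population equation has a simple root at zero with slope $-1/g$. The vector $Y$ leaves the ball with negligible probability. By the truncations, that event contributes negligibly to the first two moments of $\hat L$ and $\hat\mu$.

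The odd moments vanish, so centring at $\bar y$ has no first-order effect on the even sample moments, and estimating $\psi$ has none on the root. The linear terms of $\hat L$ and $\hat\mu$ are therefore the sample means of $\iota(e_i)$ and $g\psi(e_i)$. A second-order Taylor expansion with cubic remainder gives the bias of $\hat L$ and both variances. Markov's inequality gives the tail bounds. Finally, $\hat\mu$ changes sign with the sample, so it is exactly unbiased.
\end{proof}

\section{The realised mean squared error}
\label{app:mse}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Keep the prior on $\vartheta$ from part (a). Independently, give the coordinates of $\btheta$ independent densities proportional to $(1-v^2)^4$ on $[-1,1]$. The bound \eqref{eq:bayes} holds for every sequence of designs, hence uniformly over designs and over $\btheta$. It therefore holds for $\bar R=\E\lambda$ under the joint prior.

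Write $\bM=\bM_{L_\vartheta}(\xi_N)$, $\bM^\ast=\bM^\ast_{L_\vartheta}$ and $V^\ast=\tr(\bM^\ast)^{-1}$. Let $\bB=(\bM+a\mathbf I)^{-1}$, where $a\ge0$ is the smallest number with $\tr\bB\le2V^\ast$. The matrix $\bB$ is a bounded function of the doses and $\vartheta$, and
\begin{equation}
\label{eq:B}
2\tr\bB-\tr(\bB^2\bM)\ge\tr\bB\ge V^\ast(1+\lambda),\qquad \|\bB^2-(\bM^\ast)^{-2}\|^2\le C\lambda .
\end{equation}
The first chain uses $\tr\bB=V^\ast\min\{(1-\lambda)^{-1},2\}$, and the last bound follows from \eqref{eq:growth}.

Let $\Lambda$ now be minus the log posterior density of $\btheta$, given the data and $\vartheta$. Completing the square gives
\[
N|\hat\btheta-\btheta|^2\ge2(\btheta-\hat\btheta)^\top\bB\nabla\Lambda-|\bB\nabla\Lambda|^2/N .
\]
Integrating by parts under this posterior, as in \eqref{eq:parts},
\begin{equation}
\label{eq:vt}
\E\,\frac{N|\hat\btheta-\btheta|^2}{V^\ast}\ge\E\,\frac{2\tr\bB-\tr(\bB^2\nabla^2\Lambda)/N}{V^\ast}.
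\end{equation}
Write $\nabla^2\Lambda/N=\bM+\mathbf D+\mathbf Z+\mathbf Q$. Here $\mathbf Q$ comes from the prior, and $\E\|\mathbf Q\|=O(1/N)$. The matrix $\bM+\mathbf D$ is $\int I_\vartheta(x)\bef\bef^\top d\xi_N$, with $I_\vartheta(x)$ the Fisher information for location at dose $x$. The remainder $\mathbf Z$ is, given the parameters, a martingale average with mean zero and $L^2$ norm $O(N^{-1/2})$. By \eqref{eq:B}, its contribution to \eqref{eq:vt} is $O\{(\bar R/N)^{1/2}\}$.

By \eqref{eq:g}, $I_\vartheta(x)-\exp\{-L_\vartheta(x)\}$ is the squared $L^2$ distance from the location score to the odd polynomials of degree at most $S$. The score is $W_x'-\tau_xv_x'/(1+\tau_xv_x)$, and $W_x'$ is such a polynomial. The squared distance is therefore at most $C\ell_\vartheta(x)^2$. By \eqref{eq:centre},
\[
\E\|\mathbf D\|\le C\{N^{-2/3}+N^{-2/5}(\bar R+N^{-2/5})\}.
\]
Combining these bounds with \eqref{eq:B} and \eqref{eq:vt}, the prior average of $\Rm_N$ is at least
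\[
\bar R-C\{(\bar R/N)^{1/2}+N^{-2/3}+N^{-2/5}\bar R\}.
\]
Since $\bar R\ge c/\sqrt N$, this equals $\{1-o(1)\}\bar R$. The claim follows from \eqref{eq:bayes}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
\emph{The estimator.} We fix the pooling weight of each stratum before its responses are seen. Weights of this kind are a standard device in adaptive experiments; see, for example, \cite{hadad}. Index the strata of stages 2 and 3 by $j$, with doses $x_j$, sizes $n_j$, regressors $\bef_j$ and estimates $\hat\mu_j$. In stage 2 put
\[
\bl_j=\frac{n_j}N\exp\{-\tilde L(x_j)\}\,(\bM^\ast_{\tilde L})^{-1}\bef_j .
\]
In stage 3, let $\check L_j$ be the estimate of $L(x_j)$ obtained by linear extrapolation from the stage-2 level and slope; at an endpoint it is the level itself. Put
\[
\bl_j=\frac{n_j}N\exp(-\check L_j)\,\mathbf K\bef_j,
\]
where the matrix $\mathbf K$ is determined by $\sum_j\bl_j\bef_j^\top=\mathbf I$, the sum running over both stages. Let $\hat\btheta$ be the projection of $\sum_j\bl_j\hat\mu_j$ on the unit ball about the stage-1 least-squares estimate. If a step is undefined, use that estimate itself.

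\emph{Reduction to a sum of variances.} We work along the sequence of fields used in part (a). The stage-1 estimate has bounded error moments, and its ball misses $\btheta$ with negligible probability. That event and the complement of $\Omega_2$ contribute negligibly to the risk. Otherwise the projection can only reduce the error $\sum_j\bl_j(\hat\mu_j-\bef_j^\top\btheta)$.

Given the earlier stages, the errors of the $\hat\mu_j$ within a stage are independent and exactly centred. The event $\Omega_2$ is determined before stage 3, so the cross term between the two stages vanishes. In the stage-2 term, enlarge $\Omega_2$ to $\Omega_1$, compute the conditional variance, and return to $\Omega_2$ at negligible cost. Lemma~\ref{lem:stratum} then gives
\begin{equation}
\label{eq:sumvar}
N\,\E|\hat\btheta-\btheta|^2\le\E\Big[\mathbf 1_{\Omega_2}\sum_j\frac{N g(x_j)}{n_j}|\bl_j|^2\Big]+O(1/N).
\end{equation}

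\emph{Comparison with the ideal weights.} Let $\bar\bM=\sum_j(n_j/N)\bA_L(x_j)$ and $\bl_j^\ast=(n_j/N)g(x_j)^{-1}\bar\bM^{-1}\bef_j$. Since $\sum_j(\bl_j-\bl_j^\ast)\bef_j^\top=0$, the sum in \eqref{eq:sumvar} equals
\[
\tr\bar\bM^{-1}+\sum_j\frac{Ng(x_j)}{n_j}|\bl_j-\bl_j^\ast|^2 .
\]
On $\Omega_2$, \eqref{eq:stage1} and \eqref{eq:newton} give $|\bl_j-\bl_j^\ast|=O(N^{-3/14-0.16})$ in stage 2. These strata contribute $O(N^{-3/14-0.32})=o(N^{-1/2})$ to the last sum. In stage 3, $\check L_j-L(x_j)=O(u^2)$. Both $\bl_j$ and $\bl_j^\ast$ satisfy the constraint that defines $\mathbf K$, so $\mathbf K-\bar\bM^{-1}=o(N^{-1/4})$. These strata therefore also contribute $o(N^{-1/2})$.

Finally, $\bar\bM$ differs from $\bM_L(\xi_N)$ only by the stage-1 term, which is $o(N^{-1/2})$. Hence
\[
\tr\bar\bM^{-1}=\tr(\bM_L^\ast)^{-1}\exp\{\rho_L(\xi_N)\}+o(N^{-1/2}),
\]
and the result follows from \eqref{eq:rho} and \eqref{eq:zeta}.
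\end{proof}

\begin{thebibliography}{99}

\bibitem{antos} A.~Antos, V.~Grover and C.~Szepesv\'ari. Active learning in heteroscedastic noise. \emph{Theoretical Computer Science} 411 (2010), 2712--2728.

\bibitem{bacharach} L.~Bacharach, C.~Fritsche, U.~Orguner and E.~Chaumette. A tighter Bayesian Cram\'er--Rao bound. \emph{Proceedings of IEEE ICASSP}, 2019.

\bibitem{belitser} E.~Belitser, S.~Ghosal and H.~van Zanten. Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. \emph{Annals of Statistics} 40 (2012), 2850--2876.

\bibitem{cope} E.~W. Cope. Regret and convergence bounds for a class of continuum-armed bandit problems. \emph{IEEE Transactions on Automatic Control} 54 (2009), 1243--1253.

\bibitem{dette} H.~Dette, B.~Bornkamp and F.~Bretz. On the efficiency of two-stage response-adaptive designs. \emph{Statistics in Medicine} 32 (2013), 1646--1660.

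\bibitem{fontaine} X.~Fontaine, P.~Perrault, M.~Valko and V.~Perchet. Online A-optimal design and active linear regression. \emph{Proceedings of ICML}, 2021.

\bibitem{gill} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1 (1995), 59--79.

\bibitem{hadad} V.~Hadad, D.~A. Hirshberg, R.~Zhan, S.~Wager and S.~Athey. Confidence intervals for policy evaluation in adaptive experiments. \emph{Proceedings of the National Academy of Sciences} 118 (2021).

\bibitem{sharp} Information-exploration trade-off under identification: sharp regret constants and probe-variance caps. arXiv:2612.11287, 2026.

\bibitem{keskin} N.~B. Keskin and A.~Zeevi. Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. \emph{Operations Research} 62 (2014), 1142--1167.

\bibitem{kw52} J.~Kiefer and J.~Wolfowitz. Stochastic estimation of the maximum of a regression function. \emph{Annals of Mathematical Statistics} 23 (1952), 462--466.

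\bibitem{kw60} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics} 12 (1960), 363--366.

\bibitem{kunchenko} Y.~P. Kunchenko. \emph{Polynomial Parameter Estimations of Close to Gaussian Random Variables}. Shaker, 2002.

\bibitem{li} J.~Li and D.~Simchi-Levi. Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190, 2026.

\bibitem{pukelsheim} F.~Pukelsheim. \emph{Optimal Design of Experiments}. SIAM, 2006.

\bibitem{shamir} O.~Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. \emph{Proceedings of COLT}, 2013.

\bibitem{zab} S.~Zabolotnii. Optimal experimental design for the Polynomial Maximization Method: a higher-order reserve beyond second-order design theory. arXiv:2610.33921, 2026.

\end{thebibliography}

\end{document}
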